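# GAME-THEORETIC OPTIMAL INVESTMENT WITH AN UNKNOWN HORIZON

Claude

*Autonomous unpublished manuscript*

Two investors with equal capital may trade and take fair gambles, and each sees the other's capital after every round. We find, for every bounded nondecreasing payoff function of the ratio of the capitals, how much one strategy can guarantee at all horizons. A single gamble with at most two outcomes, followed by log optimal investment, is best. The guaranteed probability of being ahead falls from 1/2 to exactly 1/4. Knowing that the horizon is at most $T$ is worth $O(T^{-2/5})$, and this exponent cannot be improved in general. For the probability of being ahead, the exact order is $T^{-1/2}$.

(PORTFOLIO; GAME THEORY; FAIR RANDOMIZATION; UNKNOWN HORIZON)

## 1. Introduction

Consider two investors, each with one unit of capital, in a stock market $\mathbf X_1,\mathbf X_2,\ldots\in\mathbf R_+^m\setminus\{0\}$ of known joint distribution. In round $n$, player $i$ picks a portfolio $\mathbf b_{i,n}$ (a probability vector) and the distribution of a gamble $W_{i,n}$. The gamble must be *fair*, that is, nonnegative with mean at most 1. His capital becomes

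$$S_{i,n}=S_{i,n-1}\,W_{i,n}\,\mathbf b_{i,n}^t\mathbf X_n .$$

The choices are simultaneous. They may depend on all earlier rounds, including both capitals. Given the past, the two players' moves and $\mathbf X_n$ are independent, and $\mathbf X_n$ has its conditional distribution given $\mathbf X_1,\ldots,\mathbf X_{n-1}$.

If the contest ends at time $n$, player 2 pays player 1 the amount $E\phi(S_{1,n}/S_{2,n})$. We take $\phi$ nondecreasing and bounded, and normalize so that $0\le\phi\le1$. The values $\phi(0)$ and $\phi(\infty)$ are defined as limits, and $0/0=0$.

Bell and Cover (1988) reduced this game, for known $n$, to the *primitive $\phi$-game*, in which there is no market and each player takes one gamble. Whenever the primitive game has a saddlepoint, it is minimax to hold the conditionally log optimal portfolio throughout and to take the optimal primitive gamble in the last round. As they point out, the portfolio can be chosen without knowing $n$. But the gamble has to be timed, since a rival who sees its outcome can respond to it. What can an investor guarantee if he does not know when the contest ends?

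For a strategy $\sigma$ of player 1, let $p_n(\sigma)$ be the infimum of $E\phi(S_{1,n}/S_{2,n})$ over the strategies of player 2. We study

$$V_T=\sup_\sigma\min_{1\le n\le T}p_n(\sigma),\qquad V_\infty=\sup_\sigma\inf_{n\ge1}p_n(\sigma). \tag{1.1}$$

It will be shown that in every market $V_\infty=L$, where

$$\ell(w)=\inf_{Z\text{ fair}}E\phi(w/Z),\qquad L=\max_{W\text{ fair}}E\ell(W). \tag{1.2}$$

Thus not knowing the horizon is exactly as bad as having to gamble first and in the open, even though every round offers a fresh simultaneous gamble.

§2 removes the market from the problem, §3 studies $L$, and §4 proves the supermartingale inequality behind the upper bounds. §5 establishes

$$L\le V_T\le L+CT^{-2/5} \tag{1.3}$$

with an absolute constant $C$. It also shows that in a symmetric game, one strategy secures the even payoff 1/2 at all horizons if and only if the primitive game needs no randomization. §6 gives a payoff for which the exponent 2/5 is attained. §7 treats the probability of being ahead. There $V_T-1/4$ has exact order $T^{-1/2}$, and one strategy achieves this order for all $T$.

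The known-horizon game for the probability of being ahead was solved by Bell and Cover (1980). Garivaltis (2019) extends the $\phi$-game to continuous time. The work closest to our question is that of Ramdas (2026, §4), who shows that the Bell–Cover gamble, uniform on $[0,2]$, keeps its guarantee at stopping times independent of it. He also gives two examples in which it wins with probability 1/4, because the stopping rule or the opponent sees its outcome. Those examples concern that one strategy, under rules different from ours. Brethouwer, van Ginkel and Lindelauf (2024) solve a one-round game in which the opponent may see the gamble and need only meet his budget on average over what he sees. Unknown horizons in online learning are studied by Luo and Schapire (2013).

Our limit theorem borrows an idea from the theory of repeated games of Aumann and Maschler (1995): a bounded martingale cannot keep moving, and this leads to a concave envelope. In that theory the sharp error term is $T^{-1/2}$ (Zamir 1972). The exponent 2/5 requires a different count of the martingale's moves.

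Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Removing the Market from the Game

Let $\mathbf b_n^*$ be the conditionally log optimal portfolio. We use only that $\mathbf b_n^{*t}\mathbf X_n>0$ and

$$E\left(\mathbf b^t\mathbf X_n/\mathbf b_n^{*t}\mathbf X_n\mid\mathbf X_1,\ldots,\mathbf X_{n-1}\right)\le1\quad\text{for all portfolios }\mathbf b \tag{2.1}$$

(Bell and Cover 1988, Theorem 2; Algoet and Cover 1988). Put

$$S_n^*=\prod_{j\le n}\mathbf b_j^{*t}\mathbf X_j,\qquad M_n=S_{1,n}/S_n^*,\qquad R_n=S_{2,n}/S_n^*.$$

By (2.1), $M$ and $R$ are nonnegative supermartingales starting at 1. The payoff is $E\phi(M_n/R_n)$.

For a distribution $\mu$ on $[0,\infty)$, define its one-round guarantee

$$g(\mu)=\inf_{Z\text{ fair}}\int E\phi(w/Z)\,\mu(dw).$$

Since $g$ is an infimum of linear functionals, the guarantee of a mixture is at least the average of the guarantees. In particular, $g(\mu)\ge\int\ell\,d\mu$.

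LEMMA 1. (a) *Let $K(w,\cdot)$ be a transition kernel on $[0,\infty)$ with mean $w$. If player 1 holds $\mathbf b_n^*$ and gambles so that $M_n\sim K(M_{n-1},\cdot)$, then $p_n\ge Eg(K(M_{n-1},\cdot))$.*

(b) *For every strategy $\sigma$ there is a nonnegative supermartingale $M$, with $M_0=1$, such that for every $n$*

$$p_n(\sigma)\le E\phi(M_n/Z)$$

*whenever, conditionally on $M_{n-1}$, the variable $Z$ is fair and independent of $M_n$.*

PROOF. (a) Given the past, $M_n$ is independent of $R_n$ and has law $K(M_{n-1},\cdot)$. Hence $E[R_nf(M_n)]\le E[R_{n-1}(Kf)(M_{n-1})]$ for all $f\ge0$. By induction, $E[R_nf(M_n)]\le Ef(M_n)$. Consequently

$$E[R_nf(M_{n-1})]\le E[R_{n-1}f(M_{n-1})]\le Ef(M_{n-1}).$$

So, conditionally on $M_{n-1}$, the variable $R_n$ is fair and independent of $M_n$. This gives the bound.

(b) Let $M$ be the process generated by $\sigma$ against the *passive* opponent, who holds $\mathbf b_j^*$ and never gambles. For horizon $n$, let player 2 be passive except for the gamble $Z$ in round $n$. Moves are simultaneous, so the law of $(M_0,\ldots,M_n)$ is unchanged, and $R_n=Z$. ∎

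## 3. The Primitive $\phi$-Game with an Open Gamble

Let $\psi(s)=\phi(1/s)$ for $s\ge0$, and let $\psi_+$ be its right continuous version. These two functions have the same greatest convex minorant $h$, and

$$\ell(w)=\inf\{E\psi(\zeta):\zeta\ge0,\ E\zeta\le1/w\}=h(1/w),\qquad w>0.$$

The function $h$ is nonincreasing, with $h(0)=\phi(\infty)$ and $h(\infty)=\phi(0)$. It is continuous at 0, since Markov's inequality gives $h(s)\ge(1-\sqrt s)\psi(\sqrt s)$. Thus $\ell$ is continuous and nondecreasing on $[0,\infty)$.

Since $\psi_+$ is lower semicontinuous, the contact set

$$\Gamma=\{s\ge0:h(s)=\psi_+(s)\}$$

is closed, and $h$ is affine on each gap of $\Gamma$. The set $\Gamma$ contains 0. It is unbounded, for on a last gap $(z,\infty)$ we would have $h\equiv\psi_+(z)\ge\psi_+$.

The number $L$ is the value at 1 of the least concave majorant of $\ell$. A supporting line gives $\alpha\ge\phi(0)$ and $\beta\ge0$ with

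$$\ell(w)\le\alpha+\beta w\ \text{ for all }w\ge0,\qquad\alpha+\beta=L. \tag{3.1}$$

The maximum in (1.2) is attained by some $W^*$ of mean 1 with at most two values. To see this, take a maximizing sequence of two-point laws of mean 1. If the upper values are bounded, pass to a limit. If not, then $L\le\ell(1)$ and $W^*\equiv1$ will do.

Call $\phi$ *symmetric* if $\phi(t)+\phi(1/t)=1$ for all $t$. The value of the primitive game, when it exists, is then 1/2.

THEOREM 1. *If $\phi$ is symmetric, then*

$$\max\{\tfrac14,\ \ell(1)\}\le L\le\tfrac12\left(\ell(1)+\tfrac12\right). \tag{3.2}$$

REMARK. The log optimal investor who never gambles guarantees $\ell(1)$. An open gamble therefore recovers at most half of his shortfall from 1/2. Both bounds are attained for the probability of being ahead, where $\ell(1)=0$.

PROOF. Let $W,W'$ be independent copies of $W^*$, and let $\pi=P(W=W')$, so that $\pi\ge\frac12$. For $w>0$, convexity gives $\ell(w)=h(1/w)\le Eh(W'/w)=E\ell(w/W')$. Also $\ell(0)$ is the least value of $\ell$, and $\ell\le\phi$. Therefore

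$$L\le\pi\ell(1)+E[\phi(W/W');\,W\ne W']=\pi\ell(1)+(1-\pi)/2 .$$

Since $\ell(1)\le\phi(1)=\frac12$, the upper bound follows.

Clearly $L\ge\max\{h(1),\frac12h(\frac12)\}$. It remains to show that $h(\frac12)<\frac12$ implies $h(1)\ge\frac14$. Because $\psi_+\ge\frac12$ on $[0,1)$, the point $\frac12$ then lies in a gap $(z,z')$ of $\Gamma$ with $h(z)\ge\frac12$ and $z'\ge1$.

If $z'<2$, then $z<1/z'$, and symmetry gives $h(z)+h(z')\ge1$. As $\frac12\le(z+z')/2$, this would force $h(\frac12)\ge\frac12$. Hence $z'\ge2$, and $h(1)\ge h(z)(z'-1)/(z'-z)\ge\frac14$. ∎

## 4. Counting the Jumps of a Supermartingale

Player 1 can do better than $L$ only by jumping further than his rival has allowed for. A martingale in $[0,2]$ can make on the order of $\delta^{-2}$ jumps of size $\delta$. We show that the count drops to $\delta^{-3/2}$ when the required size grows quadratically away from one point.

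LEMMA 2. *Let $N$ be a nonnegative supermartingale, let $0<\delta\le1$, and let*

$$A_j=\left\{N_{j-1}\le4,\ \ N_j-N_{j-1}\ge\left(\delta+(N_{j-1}-1)^2\right)/32\right\}.$$

*Then*

$$\sum_{j=1}^nP(A_j)\le C\delta^{-1}+C\delta^{-3/2}\left(E\min\{N_0,1\}-E\min\{N_n,1\}\right). \tag{4.1}$$

PROOF. Let $\Phi$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, with right derivative $\Phi'$. Put $G(w,x)=\Phi(w)+\Phi'(w)(x-w)-\Phi(x)\ge0$. The supermartingale property gives

$$\sum_{j=1}^nEG(N_{j-1},N_j)\le E\Phi(N_0)-E\Phi(N_n). \tag{4.2}$$

Take $k(y)=(\delta+(y-1)^2)^{-2}$ and $\Phi(w)=\int_{-\infty}^\infty\min\{w,y\}k(y)\,dy$, so that $\Phi''=-k$. Since $\int k=\frac\pi2\delta^{-3/2}$ and $\int|y-1|k(y)\,dy=1/\delta$,

$$\left|\Phi(w)-\tfrac\pi2\delta^{-3/2}\min\{w,1\}\right|\le1/\delta .$$

This bounds the right side of (4.2) as required.

For the left side, let $0\le w\le4$ and $e=(\delta+(w-1)^2)/32<1$. On $[w,w+e]$ we have $\delta+(y-1)^2\le64e+2e^2\le66e$. So for $x\ge w+e$,

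$$G(w,x)\ge\int_w^{w+e}(w+e-y)k(y)\,dy\ge\frac1{2\cdot66^2}.$$

Hence the $j$th term of (4.2) is at least $cP(A_j)$. ∎

LEMMA 3. *For every nonnegative supermartingale $M$ and all $\gamma,\delta>0$,*

$$\sum_{n\ge1}P\left(M_n(2\gamma-M_{n-1})\ge(1+\delta)\gamma^2\right)\le\Lambda(\delta):=C(\delta^{-3/2}+\delta^{-1}). \tag{4.3}$$

PROOF. Put $N=M/\gamma$, $w=N_{n-1}$ and $x=N_n$. On the event in question, $w<2$ and

$$x-w\ge\frac{1+\delta}{2-w}-w=\frac{\delta+(w-1)^2}{2-w}.$$

For $\delta\le1$ the event is thus contained in $A_n$, and Lemma 2 applies. The case $1\le\delta\le6$ follows from the case $\delta=1$. For $\delta\ge6$, use (4.2) with $\Phi(w)=\min\{w,2\}$. On the event, $G(w,x)=x-2\ge(1+\delta)/2-2\ge\delta/4$, so the sum is at most $8/\delta$. ∎

## 5. The $\phi$-Game with an Unknown Horizon

THEOREM 2. *Let $\phi$ be nondecreasing with $0\le\phi\le1$. Taking the gamble $W^*$ in round 1, never gambling again, and holding $\mathbf b_n^*$ throughout guarantees $p_n\ge L$ for all $n$. Conversely, for every strategy $\sigma$ and every $0<\epsilon\le1$,*

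$$\sum_{n\ge1}\left(p_n(\sigma)-L-2\epsilon\right)^+\le C\epsilon^{-3/2}. \tag{5.1}$$

*Consequently $V_\infty=L$ and $L\le V_T\le L+CT^{-2/5}$.*

REMARK. No continuity of $\phi$ is assumed, and $C$ depends on neither $\phi$ nor the market.

PROOF. The first assertion follows from Lemma 1(a) and $g(\mu)\ge\int\ell\,d\mu$. The last follows from (5.1) with $\epsilon=T^{-2/5}$. In proving (5.1) we may assume $\beta>0$ in (3.1), since otherwise $\phi\le h(0)\le\alpha=L$.

*Thinning the contact set.* Let $\rho=1+\sqrt\epsilon$, and call the intervals $[\rho^k,\rho^{k+1}]$, $k\in\mathbf Z$, *cells*. Let $\Gamma'$ consist of 0 and the least and greatest points of $\Gamma$ in each cell that meets $\Gamma$. Each cell contains at most two points of $\Gamma'$. Let $\chi$ be the piecewise linear interpolation of $h$ at $\Gamma'$. It is continuous, with $\chi(0)=\phi(\infty)$ and $\chi(\infty)=\phi(0)\le\alpha$.

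Let $I=[z,z']$ be an interval between consecutive points of $\Gamma'$. If its interior misses $\Gamma$, then $\chi=h$ on $I$. Otherwise $I$ lies in one cell, and on $I$ the chord of $1/s$ exceeds $1/s$ by a factor of at most $(1+\rho)^2/4\rho\le1+\epsilon$. Since $h(s)\le\alpha+\beta/s$, in both cases

$$\chi(s)\le\alpha+\beta'/s,\qquad\text{where }\beta'=(1+\epsilon)\beta .$$

Let $1/\gamma_I$ minimize the convex function $\beta'/s-\chi(s)$ on $I$. The first order condition at the minimum gives

$$\chi(s)\le\alpha+\beta'(2\gamma_I-\gamma_I^2s),\qquad s\in I. \tag{5.2}$$

*The reply of player 2.* We use Lemma 1(b). Suppose $M_{n-1}=w$. If $w=0$ or $\alpha+\beta'w\ge\phi(\infty)$, take $Z=1$. The conditional payoff is then at most $\alpha+\beta'w$.

Otherwise choose $s>0$ with $\chi(s)=\alpha+\beta'w$, and an interval $I$ containing $s$. By (5.2),

$$s\le(2\gamma_I-w)/\gamma_I^2 . \tag{5.3}$$

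Let $\zeta$ have mean $s$ and take its values at the endpoints of $I$. Then $E\psi_+(\zeta)=\chi(s)=\alpha+\beta'w$. Let $Z=(1+\epsilon)\zeta/s$ with probability $1/(1+\epsilon)$, and $Z=0$ otherwise. This gamble is fair, and the second alternative costs at most $\epsilon$.

Let $\nu=-d\psi_+$, a measure on $(0,\infty)$ of mass at most 1. Under the first alternative, with $\zeta=z>0$, the payoff is $\psi(x)$, where $x=(1+\epsilon)z/(sM_n)$. We have

$$\psi(x)\le\psi_+(z)+\nu\{r:x\le r\le z\}.$$

If $\zeta=0$, the payoff is at most $\psi_+(0)$. By (5.3), the inequality $x\le r$ implies $M_n(2\gamma_I-M_{n-1})\ge(1+\epsilon)(z/r)\gamma_I^2$. Since $\alpha+\beta'EM_{n-1}\le L+\epsilon$, we obtain $p_n\le L+2\epsilon+q_n$, where

$$q_n=\sum_I\ \sum_{z\in\partial I}\ \int_{(0,z]}P\left(M_n(2\gamma_I-M_{n-1})\ge(1+\epsilon)\frac zr\gamma_I^2\right)\nu(dr).$$

*Summing over horizons.* Each $z$ is an endpoint of at most two intervals. Lemma 3 therefore gives

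$$\sum_nq_n\le2\int\sum_{z\in\Gamma',\,z\ge r}\Lambda\left((1+\epsilon)\frac zr-1\right)\nu(dr).$$

Fix $r$. A cell containing $r$ and the next cell hold at most four points $z$. The $k$th cell after these holds at most two, and there $z/r\ge\rho^k$. As $\Lambda$ is decreasing, the inner sum is at most

$$4\Lambda(\epsilon)+2\sum_{k\ge1}\Lambda(\rho^k-1).$$

Now $\rho^k-1\ge\max\{k\sqrt\epsilon,\ k^2\epsilon/2\}$, so the series is at most $C(\epsilon^{-3/4}+\epsilon^{-1})$. Hence $\sum_nq_n\le C\epsilon^{-3/2}$, which proves (5.1). ∎

Theorem 1 of Bell and Cover (1988) states that $W_1=W_2\equiv1$ is a saddlepoint of the primitive game if and only if $\phi'(1)\ge0$ exists and

$$(1-1/t)\,\phi'(1)\le\phi(t)-\phi(1)\le(t-1)\,\phi'(1)\quad\text{for all }t>0. \tag{5.4}$$

This condition turns out to have a second meaning.

COROLLARY 1. *Let $\phi$ as in Theorem 2 be symmetric. Some strategy guarantees $\frac12$ at every horizon if and only if (5.4) holds.*

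PROOF. By Theorem 2, such a strategy exists if and only if $L\ge\frac12$. By Theorem 1, this is equivalent to $\ell(1)=\frac12$. By symmetry, $\ell(1)=\frac12$ says exactly that $W_1=W_2\equiv1$ is a saddlepoint. ∎

Delay in reporting the capital does not change $V_\infty$.

COROLLARY 2. *Suppose that in round $n$ player 2 knows player 1's capital only through round $k(n)<n$, where $k(n)$ is deterministic and tends to infinity, however slowly. Then $V_\infty=L$ still holds.*

PROOF. The lower bound is unaffected. Choose horizons $n_1<n_2<\cdots$ with $k(n_{j+1})\ge n_j$. Against the passive opponent, $M_{k(n_1)},M_{n_1},M_{k(n_2)},M_{n_2},\ldots$ is a nonnegative supermartingale with mean at most 1. Apply the proof of (5.1) to it, basing the reply at horizon $n_j$ on $M_{k(n_j)}$. This gives $\limsup_jp_{n_j}\le L$. ∎

REMARK. Boundedness of $\phi$ cannot simply be dropped. For $\phi(t)=2^{\lfloor\log_2t\rfloor}$, interpolation at the powers of 2 gives $\ell(w)\le9w/16$, so $L\le9/16$. But let $a=1/(2\ln2)$ and let $W$ have density $2a/w^2$ on $[a,2a]$. Then $EW=1$ and $E\phi(xW)=ax$ for all $x>0$. By the argument of Lemma 1(a), repeating this gamble in every round guarantees $a>0.72$ at all horizons.

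## 6. Example: A Payoff Attaining the Exponent 2/5

Let $\phi(t)=0$ for $t\le\frac12$, $\phi(t)=\frac14$ for $\frac12<t\le2$, and $\phi(t)=1$ for $t>2$. Then

$$h(s)=\max\{1-3s/2,\ (2-s)/6,\ 0\}.$$

Hence $\ell(w)\le w/6$, with equality at $w=0,1,3$. In particular $L=\frac16$.

THEOREM 3. *For this $\phi$, in every market, $V_T\ge\frac16+cT^{-2/5}$ for all large $T$.*

PROOF. Put $\eta=(18T)^{-2/5}$ and $d=\sqrt\eta/3$. Player 1 holds $\mathbf b_n^*$, and he stops gambling if $M$ reaches 0 or 3. At any other value $w$, he compounds two fair steps in one round.

(1) *Reset.* If $w<1-d$, gamble onto $\{0,1\}$. If $w>1+d$, gamble onto $\{1,3\}$. Otherwise do nothing. Call the result $u$.

(2) If $u\notin\{0,3\}$, move to $u-\eta^2+\eta$ with probability $\eta$, and to $u-\eta^2$ otherwise.

Let $\tau=u-\eta^2+\eta/2$, so that step (2) ends at $Y=\tau\pm\eta/2$. Then

$$E\phi(Y/z)=\tfrac14P(Y>z/2)+\tfrac34P(Y>2z)$$

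is a right continuous step function of $z$. We compare it with a decreasing line at the left ends of its steps:

| $z$ | $0$ | $\tau/2-\eta/4$ | $\tau/2+\eta/4$ | $2\tau-\eta$ | $2\tau+\eta$ |
|---|---|---|---|---|---|
| $E\phi(Y/z)$ | $1$ | $\frac14+\frac{3\eta}4$ | $\frac14$ | $\frac\eta4$ | $0$ |
| $(2-z/\tau)/6$ | $\frac13$ | $\frac14+\frac\eta{24\tau}$ | $\frac14-\frac\eta{24\tau}$ | $\frac\eta{6\tau}$ | $-\frac\eta{6\tau}$ |

For large $T$ we have $\tau\ge\frac23$, so the step function lies above the line. Step (2) therefore guarantees

$$\frac{2-1/\tau}6=\frac\tau6-\frac{(\tau-1)^2}{6\tau}\ge\frac u6+\frac\eta{24}.$$

Here we used $|u-1|\le d$, which gives $(\tau-1)^2/\tau\le(1+o(1))\eta/9$. At $u=0$ and $u=3$ the guarantee is $u/6$. Since $u$ has mean 1, Lemma 1(a) yields, for $n\le T$,

$$p_n\ge\frac16+\frac\eta{24}\,P(\text{neither 0 nor 3 is reached in }T\text{ rounds}). \tag{6.1}$$

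Consider the quantity equal to $(w-1)^2$ before stopping and to 0 afterwards. It starts at 0 and stays nonnegative. Each step (2) raises its mean by at most $\eta^3$, and each reset gamble lowers it by at least $d^2$. The expected number of reset gambles in $T$ rounds is thus at most $T\eta^3/d^2=9T\eta^2$.

Each reset gamble ends at 0 or 3 with probability at most $|w-1|\le d+\eta\le\sqrt\eta$. So the probability in (6.1) is at least $1-9T\eta^{5/2}=\frac12$, and $V_T\ge\frac16+\eta/48$. ∎

## 7. Example: The Probability of Being Ahead

Now let $\phi(t)$ equal $0,\frac12,1$ for $t<1$, $t=1$, $t>1$ respectively. Here $\ell(w)=(1-1/w)^+$. The difference

$$\Delta(w)=\frac w4-\ell(w)=\begin{cases}w/4,&w\le1,\\(w-2)^2/(4w),&w\ge1,\end{cases}$$

is nonnegative and vanishes only at 0 and 2. So $L=\frac14$, and $W^*$ is double or nothing.

THEOREM 4. *For this $\phi$, the following hold in every market.*

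(a) *There is one strategy with $p_1\ge\frac12$ and $p_n\ge\frac14+c/\sqrt n$ for all $n$.*

(b) *For $0<\delta\le1$, no strategy has $p_n\ge\frac14+2\delta$ at more than $C/\delta^2$ horizons. Together with (a), this gives*

$$\tfrac14+c/\sqrt T\le V_T\le\tfrac14+C/\sqrt T .$$

(c) *If $\limsup_np_n(\sigma)\ge\frac14$, then against the passive opponent $S_{1,n}/S_n^*$ tends to 0 with probability $\frac12$ and to 2 with probability $\frac12$.*

REMARK. The strategy in (a) opens with the uniform $[0,2]$ gamble of Bell and Cover (1980). Its gambles depend only on the current value of $M$, and not on the date.

PROOF. (a) Player 1 holds $\mathbf b_n^*$. At $M_{n-1}=w\in[0,2]$ he compounds two steps.

(1) If $w<1$, gamble fairly onto $\{0,1\}$. Otherwise do nothing. Call the result $Y_n$.

(2) If $Y_n=u\ge1$, put $d=2-u$ and $\tau=u+d^2\le2$. Move to

$$M_n=\max\{\sqrt{u^2-d^4},\ U\},\qquad U\text{ uniform on }[0,\tau].$$

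Step (2) has mean $(\tau^2+u^2-d^4)/(2\tau)=u$. Upward moves contribute $d^6/(3\tau)$ to its variance $v$, and downward moves have size at most $d^4$. Hence

$$d^6/6\le v\le2d^6. \tag{7.1}$$

Since $P(U>z)\ge1-z/\tau$, the step guarantees

$$1-\frac1\tau=\frac u4+\frac{d^2}4-\frac{d^2(1-d)^2}{4\tau}\ge\frac u4+\frac{d^2}8,$$

where we used $\tau\ge2(1-d)^2$. In round 1 we have $\tau=2$, so $p_1\ge\frac12$. In general $EY_n=1$, and Lemma 1(a) gives

$$p_n\ge\tfrac14+\tfrac18E[(2-Y_n)^2;\,Y_n\ge1]. \tag{7.2}$$

Moreover $P(Y_n\ge1)\ge\frac12$, because $Y_n\in\{0\}\cup[1,2]$.

We must show that $Y_n$ does not approach 2 too fast. Fix $n$, and let $x=10^{-4}n^{-1/4}$ and $f(w)=((w-2+x)^+/x)^2$. Step (1) never changes $f$. For step (2) there are three cases.

- If $d\le2x$, the mean of $f$ rises by at most $v/x^2\le128x^4$.
- If $2x<d\le\frac12$, then $2-\tau=d(1-d)>x$, and $f$ stays at 0.
- If $d>\frac12$, the mean of $f$ rises by at most $P(U>2-x)\le x$. By (7.1), this is at most $384xv$.

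The expected variances of all the steps sum to at most 1, since the martingale stays in $[0,2]$. Therefore

$$Ef(Y_n)\le128nx^4+384x\le\tfrac1{16}.$$

It follows that $P(Y_n\ge2-x/2)\le\frac14$, and so $P(1\le Y_n<2-x/2)\ge\frac14$. Now (7.2) gives $p_n\ge\frac14+x^2/128$.

(b) We use Lemma 1(b). If $M_{n-1}=w<8$, put

$$\theta=\max\{1,\ w+\delta+\Delta(w)/2\},$$

and let $Z=\theta$ with probability $1/\theta$, and $Z=0$ otherwise. The conditional payoff is at most $\ell(\theta)+P(M_n\ge\theta\mid M_{n-1}=w)$. Since $\ell$ is 1-Lipschitz and vanishes on $[0,1]$,

$$\ell(\theta)\le w/4-\Delta(w)/2+\delta .$$

If $w\ge8$, any reply will do, because $1\le w/4-\Delta(w)/2$.

For $w<8$ we have $\theta-w\ge\delta/16+(w-2)^2/64$. Indeed, $\Delta(w)/2\ge(w-2)^2/64$ on $[\frac12,8]$, while $\theta-w\ge\frac12$ on $[0,\frac12]$. So the event $\{M_{n-1}<8,\ M_n\ge\theta\}$ lies in the event $A_n$ of Lemma 2 for $N=M/2$. With $q_n=P(A_n)$, we get

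$$p_n\le\tfrac14-D_{n-1}+\delta+q_n,\qquad D_n:=\frac{1-EM_n}4+\frac{E\Delta(M_n)}2\in[0,\tfrac14]. \tag{7.3}$$

Next, $(w-2)^+\le2\sqrt{w\Delta(w)}$. By the Cauchy–Schwarz inequality,

$$0\le1-E\min\{M_n,2\}=(1-EM_n)+E(M_n-2)^+\le5\sqrt{D_n}. \tag{7.4}$$

Lemma 2 now gives an absolute constant $C_1$ with

$$(q_1+\cdots+q_n)^2\le C_1\delta^{-3}(\delta+D_n). \tag{7.5}$$

Let $n_1<n_2<\cdots$ be the horizons with $p_n\ge\frac14+2\delta$, and put $y_j=q_{n_1}+\cdots+q_{n_j}$. By (7.3), $q_{n_j}\ge\delta+D_{n_j-1}$. Together with (7.5), this gives

$$\max\{\delta,\ \delta^3y_j^2/C_1\}\le y_{j+1}-y_j\le1 .$$

Once $j\ge\delta^{-2}$, we have $y_j\ge1/\delta$ and $y_{j+1}\le2y_j$. Hence

$$1/y_j-1/y_{j+1}\ge\delta^3/(2C_1).$$

As $1/y_j\le\delta$, at most $2C_1\delta^{-2}$ further terms are possible. This proves (b).

(c) By Lemma 2, $q_n\to0$ for each fixed $\delta$. So (7.3) gives $\limsup p_n\le\frac14-\liminf D_n$, and $D_n\to0$ along a subsequence. The supermartingale $M_n$ converges almost surely to some $M_\infty$. Fatou's lemma gives $E\Delta(M_\infty)=0$, so $M_\infty\in\{0,2\}$. By (7.4) and bounded convergence, $E\min\{M_\infty,2\}=1$. Each value therefore has probability $\frac12$. ∎

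## 8. Conclusions

For bounded nondecreasing payoffs, the solution of the investment game still separates into a gamble and the log optimal portfolio when capitals are public and the horizon is unknown. The whole cost falls on the gamble, which in the long run is worth no more than a gamble made in the open. In a symmetric game, an investor can keep the even payoff at all horizons exactly when he had no need to randomize in the first place.

The conflict between horizons is plainest for the probability of being ahead. An investor who knows the closing date can guarantee 1/2. One who must be ready for every date can guarantee 1/4. To do even this, he must accept an even chance of becoming negligible beside a passive log optimal investor.

We have found the orders $T^{-2/5}$ and $T^{-1/2}$ but not the best constants. The value of $V_\infty$ for general unbounded $\phi$ also remains open.
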